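# A SUM-OF-SQUARES PROOF OF OPTIMAL MODEL MANAGEMENT FOR MULTIFIDELITY MONTE CARLO ESTIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work gives a short proof of the theorem of Peherstorfer, Willcox, and Gunzburger on the optimal sample sizes and coefficients of the multifidelity Monte Carlo estimator. The theorem treats the sample sizes as real numbers. It assumes that the absolute correlations with the high-fidelity model are nonzero and strictly decreasing, and that the costs satisfy a ratio condition. Under the same assumptions, we write the objective on the feasible set as a constant plus a sum of squares with nonnegative weights. Global optimality, uniqueness, and the optimal value are read off from this one identity. The proof needs no optimality conditions, no case distinctions, and no inequality other than the nonnegativity of a square. The identity also gives the exact loss incurred by any other feasible design.

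**Key words.** multifidelity, Monte Carlo simulation, control variates, sample allocation, sum of squares

**AMS subject classifications.** 65C05, 62D05, 90C26

## 1. Introduction.

Dividing a budget among sources of information with different costs is a classical problem in sampling theory [6, 10, 2]. It arises in computational science when an expensive high-fidelity model is accompanied by cheap surrogate models. The multifidelity Monte Carlo (MFMC) method uses the surrogates as control variates on nested sets of samples. Ng and Willcox [7] treated one surrogate, and Peherstorfer, Willcox, and Gunzburger [8] treated any number. The main result of [8], Theorem 3.4 there, gives in closed form the real-valued sample sizes and the coefficients that minimize the variance for a given budget. It applies to models that are strictly ordered by correlation and satisfy a condition on their cost ratios. The optimization problem is not convex, and it can have local minima that are not global.

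We present a proof of this theorem, with the same hypotheses and including uniqueness, that consists of one algebraic identity. The identity expresses the difference between the objective and its claimed minimum as a weighted sum of squares, one for each variable. The constraints make the weights nonnegative, and the theorem follows by inspection.

Several derivations are available in the literature. The proof in [8] solves the Karush–Kuhn–Tucker (KKT) conditions for each pattern of coinciding sample sizes, evaluates the objective for each pattern, and compares the values by induction. These steps take three auxiliary lemmas. Gruber, Gunzburger, Ju, and Wang [4] reuse that argument in an extension to small budgets. Liang [5] considers the equivalent problem of minimizing cost for a given variance. That proof eliminates the coefficients, applies the KKT conditions for each partition of the models into blocks, and compares the partitions with the Cauchy–Schwarz inequality. The closest work, and the most direct route known to us, is that of Dai, Tchelepi, and Tartakovsky [3], who allow vector-valued outputs. They proceed in two stages: they minimize over the coefficients by completing a square, and then they solve the remaining allocation problem in a separate lemma. Stanley et al. [9] use isotonic optimization for models that violate the conditions of the theorem.

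Our proof is built from known ingredients. Completing the square in the coefficients is standard for control variates and appears in [3]. Regrouping the variance by reciprocal sample sizes appears in [4, 5, 3]. In stratified sampling, the loss from a nonoptimal allocation is classically written as a weighted sum of squared deviations; see Cochran [2, Chapter 5A]. Our contribution is to join these into one identity for the sample sizes and the coefficients together, so that no allocation problem is left to solve. Compared with [8, 5], this removes the whole analysis of active constraints. Compared with the two-stage route, the saving is smaller: the allocation lemma is replaced by the expansion of a square.

Section 2 fixes the notation. Section 3 recalls the estimator, proves the theorem, and discusses the proof and its consequences. Section 4 concludes.

## 2. Problem setup.

Section 2.1 lists the assumptions on the models, and section 2.2 states the estimation problem. The notation follows [8].

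### 2.1. Models.

Let $Z$ be a random variable with values in $\mathcal D\subset\mathbb R^d$. Let $f^{(1)}:\mathcal D\to\mathbb R$ be the high-fidelity model and $f^{(2)},\dots,f^{(k)}:\mathcal D\to\mathbb R$ the surrogates. We write $\mathbb R_+=(0,\infty)$. One evaluation of $f^{(i)}$ costs $w_i\in\mathbb R_+$, and $\boldsymbol w=[w_1,\dots,w_k]^T$.

The standard deviation $\sigma_i$ of $f^{(i)}(Z)$ is assumed to be positive and finite. The correlation coefficient of $f^{(i)}(Z)$ and $f^{(j)}(Z)$ is $\rho_{i,j}$. As in [8], we assume $\rho_{1,i}\neq0$ for $i=1,\dots,k$ and set $\rho_{1,k+1}=0$. We abbreviate

$$
\delta_i=\rho_{1,i}^2-\rho_{1,i+1}^2,\qquad i=1,\dots,k.
$$

### 2.2. Problem formulation.

The quantity to be estimated is $s=\mathbb E[f^{(1)}(Z)]$, and the budget is $p\in\mathbb R_+$. Given independent copies $Z_1,Z_2,\dots$ of $Z$, let

$$
\overline y^{(i)}_n=\frac1n\sum_{j=1}^n f^{(i)}(Z_j).
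$$

The task is to combine these sample means into an unbiased estimator of $s$ with small mean squared error (MSE).

## 3. Multifidelity Monte Carlo.

Section 3.1 recalls the estimator and its variance. Section 3.2 contains the theorem and its complete proof. Section 3.3 compares the proof with the two-stage argument and derives consequences, and section 3.4 gives an example.

### 3.1. The estimator and its variance.

For integers $0<m_1\le\dots\le m_k$ and coefficients $\boldsymbol\alpha=[\alpha_2,\dots,\alpha_k]^T\in\mathbb R^{k-1}$, the MFMC estimator is

$$
\hat s=\overline y^{(1)}_{m_1}+\sum_{i=2}^k\alpha_i\left(\overline y^{(i)}_{m_i}-\overline y^{(i)}_{m_{i-1}}\right).
$$

It costs $\boldsymbol w^T\boldsymbol m$, where $\boldsymbol m=[m_1,\dots,m_k]^T$. For all $\boldsymbol m\in\mathbb R_+^k$, define

$$
J(\boldsymbol m,\boldsymbol\alpha)=\frac{\sigma_1^2}{m_1}+\sum_{i=2}^k\left(\frac1{m_{i-1}}-\frac1{m_i}\right)\left(\alpha_i^2\sigma_i^2-2\alpha_i\rho_{1,i}\sigma_1\sigma_i\right).
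\tag{3.1}
$$

The next lemma and its argument are from [8, Lemmas 3.1–3.3]; see also [1, 3]. The lemma explains why $J$ is the objective. It is not used in the proof of the theorem.

**Lemma 3.1.** *The estimator $\hat s$ is unbiased, and its MSE is $J(\boldsymbol m,\boldsymbol\alpha)$.*

*Proof.* The differences $d_j=\overline y^{(j)}_{m_j}-\overline y^{(j)}_{m_{j-1}}$ have mean zero, so $\hat s$ is unbiased and its MSE is its variance. Put $u_j=1/m_{j-1}-1/m_j$. For $n\le n'$, independence gives $\mathrm{Cov}[\overline y^{(i)}_n,\overline y^{(j)}_{n'}]=\rho_{i,j}\sigma_i\sigma_j/n'$. Therefore $\mathrm{Var}[d_j]=u_j\sigma_j^2$ and

$$
\mathrm{Cov}[\overline y^{(i)}_n,d_j]=-u_j\rho_{i,j}\sigma_i\sigma_j\qquad\text{for all } n\le m_{j-1}.
$$

The right-hand side does not depend on $n$, so $\mathrm{Cov}[d_i,d_j]=0$ for $2\le i<j$. Expanding the variance of $\overline y^{(1)}_{m_1}+\sum_j\alpha_jd_j$ gives (3.1). ∎

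### 3.2. Optimal sample sizes and coefficients.

The model management problem of [8] allows real sample sizes:

$$
\min_{\boldsymbol m\in\mathbb R^k,\ \boldsymbol\alpha\in\mathbb R^{k-1}}J(\boldsymbol m,\boldsymbol\alpha)\qquad\text{subject to}\qquad 0<m_1\le\dots\le m_k,\quad\boldsymbol w^T\boldsymbol m=p.
\tag{3.2}
$$

In [8] the first constraint is written $m_1\ge0$, but $J$ is defined there only for $m_1>0$, so the problem is the same. The following is [8, Theorem 3.4], together with the uniqueness asserted in its proof.

**Theorem 3.2.** *Let the models be as in section 2.1, and let $p\in\mathbb R_+$. Assume that*

$$
1=|\rho_{1,1}|>\dots>|\rho_{1,k}|>0
\tag{3.3}
$$

*and*

$$
\frac{w_{i-1}}{w_i}>\frac{\delta_{i-1}}{\delta_i},\qquad i=2,\dots,k.
\tag{3.4}
$$

*Define $\alpha_i^*=\rho_{1,i}\sigma_1/\sigma_i$ for $i=2,\dots,k$, and*

$$
r_i^*=\sqrt{\frac{w_1\delta_i}{w_i\delta_1}},\qquad m_i^*=\frac{p\,r_i^*}{\boldsymbol w^T\boldsymbol r^*},\qquad i=1,\dots,k.
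\tag{3.5}
$$

*Then $(\boldsymbol m^*,\boldsymbol\alpha^*)$ is the unique global minimizer of (3.2).*

*Proof.* All $\delta_i$ are positive by (3.3). By (3.5), $\boldsymbol w^T\boldsymbol m^*=p$ and there is a constant $\lambda>0$ with

$$
\sigma_1^2\delta_i=\lambda w_i(m_i^*)^2,\qquad i=1,\dots,k.
\tag{3.6}
$$

Thus (3.4) says that $m_1^*<\dots<m_k^*$, and $\boldsymbol m^*$ is feasible.

For any $\boldsymbol m\in\mathbb R_+^k$ and any $\boldsymbol\alpha$, we claim that

$$
J(\boldsymbol m,\boldsymbol\alpha)=\lambda\,(2p-\boldsymbol w^T\boldsymbol m)+\lambda\sum_{i=1}^k\frac{w_i}{m_i}(m_i-m_i^*)^2+\sum_{i=2}^k\left(\frac1{m_{i-1}}-\frac1{m_i}\right)\sigma_i^2(\alpha_i-\alpha_i^*)^2.
\tag{3.7}
$$

Indeed, subtracting the last sum from (3.1) leaves

$$
\frac{\sigma_1^2}{m_1}-\sum_{i=2}^k\left(\frac1{m_{i-1}}-\frac1{m_i}\right)\sigma_1^2\rho_{1,i}^2
=\sum_{i=1}^k\frac{\sigma_1^2\delta_i}{m_i}
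=\lambda\sum_{i=1}^kw_i\frac{(m_i^*)^2}{m_i},
\tag{3.8}
$$

and $(m_i^*)^2/m_i=2m_i^*-m_i+(m_i-m_i^*)^2/m_i$.

At a feasible point, the first term on the right of (3.7) equals $\lambda p$, and every summand is nonnegative. The first sum vanishes exactly when $\boldsymbol m=\boldsymbol m^*$. Since $\boldsymbol m^*$ is strictly increasing, the second sum then vanishes exactly when $\boldsymbol\alpha=\boldsymbol\alpha^*$. ∎

### 3.3. Discussion.

We first compare the proof with the two-stage route. After minimizing over $\boldsymbol\alpha$, that route must minimize $\sum_i\delta_i/m_i$ subject to the constraints, which is done in [3, Lemma 3.17]. We have not examined the details of the proof of that lemma. We compare instead with the shortest solution of the reduced problem that we know, which is Stuart's argument for stratified sampling [10]. One applies the Cauchy–Schwarz inequality to get

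$$
\Big(\sum_i w_im_i\Big)\Big(\sum_i\frac{\delta_i}{m_i}\Big)\ge\Big(\sum_i\sqrt{w_i\delta_i}\Big)^2,
$$

invokes its equality case, and fixes the constant of proportionality from the budget. One then checks feasibility and returns to the first stage for the uniqueness of $\boldsymbol\alpha$.

The proof above shares the feasibility check and the regrouping in (3.8) with this argument. It replaces the inequality, its equality case, and the normalization by the expansion of $(m_i-m_i^*)^2$. The same expansion underlies a familiar proof of the Cauchy–Schwarz inequality, so the two arguments are related. Applying it directly at $\boldsymbol m^*$ gives the lower bound, its attainment, and uniqueness in one formula, and it retains the exact size of the gap.

The proof also shows the role of (3.4). Identity (3.7) uses only (3.3). If (3.4) fails, then either $\boldsymbol m^*$ is infeasible, or $m_{i-1}^*=m_i^*$ for some $i$ and $J(\boldsymbol m^*,\boldsymbol\alpha)$ does not depend on $\alpha_i$. Given (3.3), condition (3.4) is therefore necessary and sufficient for the conclusion of Theorem 3.2.

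The next corollary collects further consequences. Part (i) recovers the optimal value in [8, Corollary 3.5], and part (ii) is the analogue of a bound for stratified sampling [2, Chapter 5A].

**Corollary 3.3.** *Under the assumptions of Theorem 3.2, let $J^*=J(\boldsymbol m^*,\boldsymbol\alpha^*)$.*

*(i) The optimal value is*

$$
J^*=\lambda p=\frac{\sigma_1^2(1-\rho_{1,2}^2)\,p}{w_1(m_1^*)^2}=\frac{\sigma_1^2}{p}\Big(\sum_{i=1}^k\sqrt{w_i\delta_i}\Big)^2.
$$

*(ii) If $\boldsymbol m$ is feasible and $|m_i-m_i^*|\le\varepsilon m_i$ for all $i$, then $J(\boldsymbol m,\boldsymbol\alpha^*)\le(1+\varepsilon^2)J^*$.*

*(iii) Every MFMC estimator with these $k$ models, in this order, and cost at most $p$ has MSE at least $J^*$. If $m_1^*\ge1$, the estimator with sample sizes $\lfloor m_i^*\rfloor$ and coefficients $\boldsymbol\alpha^*$ costs at most $p$ and has MSE less than $(1+1/\lfloor m_1^*\rfloor)J^*$.*

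*Proof.* Identity (3.7) gives $J^*=\lambda p$, and (3.6) with $i=1$ gives the next expression in (i). By (3.6), we also have $\sigma_1\sqrt{w_i\delta_i}=\sqrt\lambda\,w_im_i^*$. Summing over $i$ and squaring gives the last expression.

In (ii), the first sum in (3.7) is at most $\varepsilon^2\sum_iw_im_i=\varepsilon^2p$, and the second sum is zero.

The lower bound in (iii) follows from Lemma 3.1 and (3.7), because $2p-\boldsymbol w^T\boldsymbol m\ge p$. Rounding down preserves the order of the sample sizes and does not increase the cost. By (3.8), the MSE after rounding is $\lambda\sum_iw_i(m_i^*)^2/\lfloor m_i^*\rfloor$. The upper bound follows from $m_i^*/\lfloor m_i^*\rfloor<1+1/\lfloor m_1^*\rfloor$ and $\boldsymbol w^T\boldsymbol m^*=p$. ∎

### 3.4. Illustrative example.

Take $k=2$, $\sigma_1=\sigma_2=1$, $\rho_{1,2}=4/5$, $\boldsymbol w=[1,1/9]^T$, and $p=13$. Then $\boldsymbol m^*=[9,36]^T$, $\alpha_2^*=4/5$, and $\lambda=1/225$, so $J^*=13/225$. At the feasible point $\boldsymbol m=[10,27]^T$ with $\alpha_2=1$, definition (3.1) gives $J=14/225$. Identity (3.7) splits this value as

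$$
\frac{14}{225}=\frac1{225}\left(13+\frac{13}{30}+\frac{17}{30}\right).
$$

The three terms are the optimal value, the loss from the sample sizes, and the loss from the coefficient.

The example also has local minima that are not global. Every feasible point satisfies $m_1\le p/(w_1+w_2)=11.7$. If $\alpha_2<0$, then (3.1) gives $J\ge1/m_1\ge1/11.7$, with equality at $m_1=m_2=11.7$. Each such point is a local minimum with value greater than $J^*$. An argument based on the KKT conditions for (3.2) has to exclude these points separately. Identity (3.7) covers them along with all other feasible points.

## 4. Conclusions.

Under the ordering and cost conditions of [8], the objective of the real-valued MFMC model management problem equals, on the feasible set, its minimum plus a weighted sum of squares. This identity proves the optimality theorem of [8], including uniqueness, without auxiliary results. It also measures the loss caused by inexact sample sizes and coefficients. It does not determine the exact integer optimum, although Corollary 3.3 bounds the loss from rounding down when $m_1^*\ge1$.
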